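\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\dfz}{\triangleq}
\newcommand{\bd}{\bm d}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}
\newcommand{\bZ}{\bm Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\sP}{\mathscr P}
\newcommand{\tO}{\tilde O}
\newcommand{\dom}{\mathrm{dom}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\theremark}{\Roman{remark}}

\begin{document}
\title{Optimal Local Statistics for Adaptive Diffusion Detection: Exact Asymptotics and a Polynomial Loss under Exponential Tails}
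\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matta, Braca, Marano and Sayed obtained the exact error asymptotics of diffusion detectors with small constant step-size $\mu$, for a given local statistic with everywhere finite moment generating function. We determine how far this performance can be improved by designing the local statistics and the threshold. The data are i.i.d., the combination matrix is fixed, and the statistics are memoryless functions that may depend on the agent and on $\mu$. Errors are measured at a time polynomial in $1/\mu$, or in steady state under a mild second-moment restriction.

Assuming that the likelihood ratio and its reciprocal have moments of some order above one, we find the limiting ratio between the least error of an agent and that of the fully connected network, for every ratio of the two error exponents. When this limit is finite, a fixed statistic attains it. At one operating point that statistic is the log-likelihood ratio, and there, for doubly-stochastic weights, the known formula cannot be improved even in its constant. The limit can also be infinite. If the log-likelihood ratio has exponential tails, as in energy detection, the ratio at agent $k$ equals $\mu^{-\kappa_k+o(1)}$, with $\kappa_k$ an explicit function of the combination weights. Clipping at a logarithmic level attains this power, and no other statistic lowers it. Finally, on an undirected graph, weights that keep the ratio bounded at all agents exist if the tail indices exceed a threshold, and do not exist if one of them is below it. The threshold lies between the fractional domination number of the graph and four times that number.
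\end{abstract}

\section{Introduction and Motivation}
In an adaptive network of detectors, each agent turns its latest observation into a local statistic, blends it into its state with a constant step-size $\mu$, averages the result with its neighbors, and compares the state with a threshold. Old data are forgotten over about $1/\mu$ steps, so the network can follow changes of the hypothesis.

The error probabilities of this scheme decay exponentially in $1/\mu$ \cite{MBMS-LD}. Matta, Braca, Marano and Sayed \cite{MBMS} computed them up to a factor $1+o(1)$ and described the outcome as a universal behavior: all agents have errors of order $\sqrt\mu\,e^{-\Phi/\mu}$, and connectivity acts through a bounded factor. With doubly-stochastic weights, every agent is thus within a constant factor of a fully connected network.

That analysis takes the local statistic as given, which leaves two questions. The first is whether another statistic would do better. The Neyman--Pearson lemma gives no answer, because the recursion forces unequal weights on equally informative samples. The second concerns the assumption that the moment generating function of the statistic is finite everywhere. The log-likelihood ratio of an energy detector violates it. One might regard this as a technicality, to be removed by clipping the statistic at a level tuned to $\mu$.

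We answer both questions by solving the optimization over local statistics asymptotically. The assumption turns out to be essential: without it, a sparse network can lose a power of $1/\mu$, whatever statistics and weights it uses.

\subsection{Related Work}
The closest work is \cite{MBMS}, which builds on the method of Bahadur and Rao \cite{BR}. Threshold selection is studied in \cite{MBMS-LD}, the extension to adaptive social learning in \cite{ASL}, and the choice of weights in \cite{Hu}, all at the level of error exponents.

The sub-exponential cost of decentralization has recently been studied for \emph{non-adaptive} detectors. Huang and Wang \cite{HW} rescale the log-likelihood ratios by the inverse Perron entries, a device we also use. For bounded non-lattice log-likelihood ratios and reversible weights, they show that the cost is at most a constant factor. Scala et al.\ \cite{SCMS} compute the factor for social learning with Gaussian data. Carpentiero et al.\ \cite{CSMS} prove that every decentralized strategy loses a constant factor determined by graph distances, assuming everywhere finite moment generating functions. Their converse covers all strategies and rests on the optimality of the likelihood ratio test on the data that can reach an agent. Ours concerns the adaptive diffusion architecture, where that test cannot be implemented, and the resulting loss need not be bounded.

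Several ingredients are classical. That a few outlying weights can alter the large deviations of a weighted sum is known from \cite{BGR,MNP}. Clipped log-likelihood ratios go back to Huber \cite{Huber}, who used them for robustness. Our proofs also use the tilting and Chebyshev argument of \cite{SGB} and the band-limited proof of local limit theorems \cite[Ch.~10]{Breiman}. To our knowledge, the converse over all local statistics, the polynomial law, and the link with domination are new.

\subsection{Summary of Main Result}
Let $A$ be the combination matrix and $p$ its Perron eigenvector. The network enters through the \emph{relative weights}
\begin{equation}
\theta_{k,\ell}(i)\dfz [A^i]_{k,\ell}/p_\ell ,
\label{eq:theta}
\end{equation}
which tend to one as $i\to\infty$. Suppose that, under hypothesis $h$, the log-likelihood ratio in favor of the wrong hypothesis exceeds $y$ with probability $e^{-t_hy+o(y)}$, where $t_h>1$. Fix an exponentially small Type-I level, and let $s>0$ be the parameter of the corresponding operating point (Sec.~\ref{sec:op}). For the detectors of Sec.~\ref{sec:inference}, the least Type-II error of agent $k$ exceeds that of the fully connected network by the factor
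\begin{equation}
\boxed{\mu^{-s\kappa_{k,0}-\kappa_{k,1}+o(1)},\qquad
\kappa_{k,h}\dfz\frac1{t_h-1}\sum_{i=1}^\infty\sum_{\ell=1}^S\big(\theta_{k,\ell}(i)-t_h\big)^+ .}
\label{eq:main}
\end{equation}
Only finitely many terms are nonzero.

The formula comes from two competing effects. Recent samples from nearby agents have relative weight $\theta>1$. If $\theta>t_h$, errors are driven by large values of these few samples, and clipping at level $L$ leaves a factor of about $e^{(\theta-t_h)L}$ for each of them. But the same statistic is applied to the roughly $1/\mu$ ordinary samples in memory. When an error occurs, about $\mu^{-1}e^{-(t_h-1)L}$ of those exceed $L$, and clipping them destroys information. The best compromise is $L\approx\ln(1/\mu)/(t_h-1)$. The main work is to prove that no other transformation of the data escapes this conflict.

\vspace{5pt}\noindent
{\bf Notation.} Random variables are in boldface. We write $Q(f)=\int f\,dQ$, $y^+=\max(y,0)$, and $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. Limits refer to $\mu\to0$ with the model and the network fixed. The positive constants $c,C$ may change from line to line and never depend on $\mu$ or on the design. The symbol $\tO$ hides powers of $\ln(1/\mu)$. A quantity is \emph{negligible} if it is smaller than every power of $\mu$.

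\section{Problem Formulation}
There are $S$ agents. Under hypothesis ${\cal H}_h$, $h=0,1$, their observations $\bd_\ell(n)$ are i.i.d.\ over agents and time with law $P_h$. The laws $P_0\ne P_1$ are mutually absolutely continuous. Let
\[
\lambda\dfz\ln\frac{dP_1}{dP_0},\qquad \lambda_0\dfz\lambda,\qquad\lambda_1\dfz-\lambda,\qquad
\Pi\dfz P_0+P_1=(1+e^{\lambda_h})P_h .
\]
\begin{assumption}\label{as:1}
For some $t>1$, $P_h(e^{t\lambda_h})<\infty$ for $h=0,1$.
\end{assumption}
\noindent Equivalently, $\Pi(e^{c|\lambda|})<\infty$ for some $c>0$. For the polynomial law we need a stronger condition.
\begin{assumption}\label{as:2}
For $h=0,1$, the tail index $t_h\dfz\lim_{y\to\infty}-y^{-1}\ln P_h(\lambda_h>y)$ exists and lies in $(1,\infty]$.
\end{assumption}
\noindent When $t_h=\infty$ we set $\kappa_{k,h}=0$.

\subsection{Diffusion Strategy}
As in \cite{MBMS}, the agents run the adapt-then-combine recursion
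\begin{equation}
\by_k(n)=\sum_{\ell=1}^S a_{k,\ell}\big[(1-\mu)\by_\ell(n-1)+\mu\,\bx_\ell(n)\big],\qquad \by_k(0)=0 .
\end{equation}
The matrix $A=[a_{k,\ell}]$ is right-stochastic, primitive, and independent of $\mu$. Its Perron eigenvector satisfies $pA=p$, $p_\ell>0$ and $\sum_\ell p_\ell=1$, and the relative weights \eqref{eq:theta} converge to one geometrically fast. Without loss of generality we write the local statistic as $\bx_\ell(n)=g_\ell(\bd_\ell(n))/p_\ell$. Then $\by_k(n)/\mu$ has the law of
\begin{equation}
\by\dfz\sum_{i=1}^n\sum_{\ell=1}^S w_{i,\ell}\,g_\ell(\bd_\ell(i)),\qquad w_{i,\ell}\dfz(1-\mu)^{i-1}\theta_{k,\ell}(i).
\label{eq:y}
\end{equation}
The steady state corresponds to $n=\infty$.

\subsection{The Inference Problem}\label{sec:inference}
Agent $k$ decides ${\cal H}_1$ when $\by_k(n)>\mu\gamma$. Its error probabilities are
\[
\alpha_{k,\mu}=\P_0[\by>\gamma],\qquad\beta_{k,\mu}=\P_1[\by\le\gamma].
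\]
A \emph{design} consists of real measurable functions $g_1,\dots,g_S$ and a threshold $\gamma$, all of which may depend on $\mu$ and $k$. Fix any $r>1$. Our results hold in each of the following two settings.
\begin{itemize}
\item[(F)] \emph{Finite time.} The time $n=n_\mu$ satisfies $2\mu^{-1}\ln(1/\mu)\le n\le\mu^{-r}$. All designs are admitted.
\item[(S)] \emph{Steady state.} Here $n=\infty$. A design is admitted if
\[
J\dfz\sum_\ell[P_1(g_\ell)-P_0(g_\ell)]>0\quad\text{and}\quad\max_\ell\Pi(g_\ell^2)\le\mu^{-r}J^2 .
\]
\end{itemize}
For small $\mu$, setting (S) includes every fixed statistic with finite variances and a larger mean under ${\cal H}_1$, hence all those of \cite{MBMS}. Some restriction of this kind is necessary (Remark~\ref{rem:cheat}).

\subsection{Operating Points}\label{sec:op}
The trade-off between the two errors is parametrized by $s>0$. Given a function $f$ of the observation, put
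\begin{equation}
f_0\dfz f,\quad f_1\dfz-sf,\quad\psi_h(\tau)\dfz\ln P_h(e^{\tau f_h}),\quad
P_{h,\tau}\dfz e^{\tau f_h-\psi_h(\tau)}P_h .
\label{eq:psi}
\end{equation}
\begin{lemma}[Reference statistic]\label{lem:f}
Under Assumption~\ref{as:1}, for each $s>0$ there is a nonconstant $f$ with the following properties.
\begin{itemize}
\item[$i)$] Each $\psi_h$ is finite on a neighborhood of $[0,1]$, $\psi_h(1)=0$, and
\begin{equation}
\int_0^1P_{0,\tau}\,d\tau=\int_0^1P_{1,\tau}\,d\tau\dfz\bar P .
\label{eq:match}
\end{equation}
\item[$ii)$] $|f-\lambda|$ is bounded on $\{\lambda\ge0\}$, and $|sf-\lambda|$ is bounded on $\{\lambda\le0\}$.
\item[$iii)$] The numbers $\cE_h\dfz-S\int_0^1\psi_h(\tau)\,d\tau/\tau$ are positive, and $\cE_0/\cE_1$ takes every value in $(0,\infty)$ as $s$ varies.
\end{itemize}
For $s=1$ one can take $f=\lambda$.
\end{lemma}
\noindent{\em Proof:} See Appendix~\ref{app:f}.\hfill$\square$

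From now on $s$ and $f$ are fixed. Define
\begin{equation}
v_h\dfz S\psi_h'(1),\qquad
\sP_h\dfz\sqrt{\frac{\mu}{2\pi v_h}}\;e^{-\cE_h\left(\frac1\mu-\frac12\right)} .
\end{equation}
Let $\bar\alpha_\mu$ be any Type-I level with $\ln\bar\alpha_\mu=-\cE_0/\mu+O(\ln(1/\mu))$. Let $\beta^{\rm opt}_{k,\mu}$ be the infimum of $\beta_{k,\mu}$ over the admitted designs with $\alpha_{k,\mu}\le\bar\alpha_\mu$. We study the \emph{loss}
\begin{equation}
\cL_{k,\mu}\dfz\frac{\beta^{\rm opt}_{k,\mu}}{\sP_1\,(\sP_0/\bar\alpha_\mu)^s}.
\end{equation}
Theorem~\ref{th:const} shows that the denominator is asymptotically the least Type-II error of the fully connected network, $a_{k,\ell}=1/S$.

\section{Main Theorems}
\begin{theorem}[Exact asymptotics of the least error]\label{th:const}
Under Assumption~\ref{as:1}, in either setting (F) or (S), and for every agent $k$,
\begin{equation}
\boxed{\lim_{\mu\to0}\cL_{k,\mu}=\Lambda_{k,0}^{\,s}\,\Lambda_{k,1},\qquad
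\Lambda_{k,h}\dfz\exp\Big\{\sum_{i=1}^\infty\sum_{\ell=1}^S\psi_h\big(\theta_{k,\ell}(i)\big)\Big\}\in(0,\infty].}
\end{equation}
If the limit is finite, it is attained by $g_\ell=f$ with a suitable threshold.
\end{theorem}

\begin{theorem}[Polynomial loss]\label{th:poly}
Under Assumption~\ref{as:2}, in either setting (F) or (S), and for every agent $k$,
\begin{equation}
\boxed{\cL_{k,\mu}=\mu^{-\kappa_k+o(1)},\qquad\kappa_k\dfz s\kappa_{k,0}+\kappa_{k,1},}
\end{equation}
with $\kappa_{k,h}$ as in \eqref{eq:main}. The power is approached as $\epsilon\downarrow0$ when all agents use $f$ clipped to $[-L_1/s,L_0]$, where $L_h=(1+\epsilon)\ln(1/\mu)/(t_h-1)$ if $t_h<\infty$, and $L_h=\infty$ otherwise.
\end{theorem}
\noindent{\em Proofs:} The lower bounds are in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.\hfill$\square$

\begin{remark}
Take $s=1$, a doubly-stochastic $A$, and a log-likelihood ratio satisfying the hypotheses of \cite[Th.~3]{MBMS}. With zero threshold, the two error probabilities given by that theorem are asymptotic to $\sP_0\Lambda_{k,0}$ and $\sP_1\Lambda_{k,1}$; see \eqref{eq:ach}. By Theorem~\ref{th:const}, no admitted design reduces both by a fixed factor. This applies, in particular, to the Laplace example with Metropolis weights in \cite{MBMS}.
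\end{remark}

\begin{remark}
The Type-II error of the fully connected network at level $e^{-\cE_0/\mu}$ has prefactor of order $\mu^{(1+s)/2}$, as in classical hypothesis testing \cite{CL}. No non-lattice condition is needed here, because old samples have small weights and smooth out the lattice. The same observation settles the case left open in \cite[Remark~V]{MBMS}. In the proof of Lemma~3 there, replace the block $1/\mu\le i\le2/\mu$ by $T/\mu\le i\le(T+1)/\mu$. For a large fixed $T$, the frequencies $|u_{i,\ell}|$ stay in a compact subset of $(0,2\pi/\Delta)$, where $\Delta$ is the maximal span, and the rest of that proof is unchanged.
\end{remark}

\begin{remark}\label{rem:cheat}
Without the restriction in (S), the steady-state problem degenerates whenever $\lambda$ is unbounded above. Fix $\mu$, and take
\[
B=\{\lambda>L\},\quad g_\ell=1_B,\quad T=\lceil L/P_1(B)\rceil,\quad\gamma=\tfrac12(1-\mu)^T .
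\]
There is a $T'$, independent of $L$, such that $\by>\gamma$ if some sample with $T'<i\le T$ falls in $B$, and $\by\le\gamma$ if none with $i\le T+T'$ does. Hence $\beta_{k,\mu}\le e^{T'-L}$ and $\alpha_{k,\mu}\le S(L+1+T')e^{-L}$. Both vanish as $L\to\infty$. Such a detector remembers for $T\to\infty$ steps and has ceased to be adaptive.
\end{remark}

We now let the designer choose the weights too. Let $\cG$ be a connected undirected graph, and let $\cN_k$ be the neighborhood of $k$, including $k$. Call $A$ \emph{compatible} if it is right-stochastic and primitive, with $a_{k,\ell}=0$ for $\ell\notin\cN_k$. Define
\[
\rho(\cG)\dfz\inf_{A\text{ compatible}}\ \max_{k,\ell}\frac{a_{k,\ell}}{p_\ell}.
\]
The fractional domination number $\dom_f(\cG)$ is the least total mass of a vector $q\ge0$ with $q(\cN_k)\dfz\sum_{\ell\in\cN_k}q_\ell\ge1$ for all $k$. Restricting $q$ to $\{0,1\}^S$ gives the domination number $\dom(\cG)$. Let $\mathrm{vol}(i)$ be the largest size of a ball of radius $i$ in $\cG$.

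\begin{theorem}[Limits set by the graph]\label{th:graph}
Let Assumption~\ref{as:2} hold, and put $t_{\min}=\min(t_0,t_1)$.
\begin{itemize}
\item[$i)$] If $t_{\min}>\rho(\cG)$, some compatible $A$ makes $\cL_{k,\mu}$ bounded for all $k$. If $t_{\min}<\rho(\cG)$, every compatible $A$ leaves an agent with
\[
\kappa_k\ge\min(s,1)\,\frac{\rho(\cG)-t_{\min}}{t_{\min}-1}>0 .
\]
\item[$ii)$] The threshold satisfies
\begin{equation}
\boxed{\dom_f(\cG)\le\rho(\cG)\le\min\{4\,\dom_f(\cG),\ \dom(\cG)\}.}
\end{equation}
It equals $S/|\cN_k|$ on regular graphs and $\dom(\cG)$ on trees.
\item[$iii)$] If $t_h<\infty$, every compatible $A$ satisfies
\begin{equation}
\sum_{k=1}^Sp_k\,\kappa_{k,h}\ge\frac1{t_h-1}\sum_{i=1}^\infty\big(S-t_h\,\mathrm{vol}(i)\big)^+ .
\label{eq:vol}
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
$i)$ Since $[A^i]_{k,\ell}=\sum_m[A^{i-1}]_{k,m}a_{m,\ell}\le\max_ma_{m,\ell}$, the largest relative weight in the network is $\max_{k,\ell}a_{k,\ell}/p_\ell$. If it is below $t_{\min}$, all $\Lambda_{k,h}$ are finite by Lemma~\ref{lem:f}$\,ii)$. For the second claim, keep this largest weight alone in \eqref{eq:main}.

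$ii)$ If $a_{k,\ell}\le bp_\ell$ for all $k,\ell$, then $1\le b\,p(\cN_k)$ for all $k$, so $b\ge\dom_f(\cG)$.

For the upper bounds, let $F$ be a symmetric matrix that is positive when $\ell\in\cN_k$ and zero otherwise. Denote its row sums by $F_k$ and its total sum by $|F|$. Then $a_{k,\ell}=F_{k,\ell}/F_k$ is compatible, with
\[
p_k=F_k/|F|,\qquad a_{k,\ell}/p_\ell=|F|\,F_{k,\ell}/(F_kF_\ell).
\]
Given $b>\dom_f(\cG)$, choose a positive probability vector $q$ with $q(\cN_k)\ge1/b$ for all $k$, and set
\[
F_{k,\ell}=\frac{q_kq_\ell}2\Big(\frac1{q(\cN_k)}+\frac1{q(\cN_\ell)}\Big),\qquad\ell\in\cN_k .
\]
Then $|F|=1$, $F_k\ge q_k/2$ and $F_{k,\ell}\le bq_kq_\ell$, so $a_{k,\ell}/p_\ell\le4b$.

Next, take a minimum dominating set and join each outside node to one neighbor in the set. Put $F=1$ on the self-loops of the set, $F=\eta$ on the chosen edges, and $F=\eta^3$ on all other edges and loops. As $\eta\to0$, the ratio $a_{k,\ell}/p_\ell$ tends to $\dom(\cG)$ in the first two cases and to zero in the third.

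On a regular graph, uniform weights give $\rho(\cG)\le S/|\cN_k|$, while summing the constraints gives $\dom_f(\cG)\ge S/|\cN_k|$. A tree contains $\dom(\cG)$ pairwise disjoint neighborhoods \cite{MM}, so $\dom_f(\cG)=\dom(\cG)$.

$iii)$ The identity $pA^i=p$ gives $\sum_kp_k\sum_\ell\theta_{k,\ell}(i)=S$. For each $k$, at most $\mathrm{vol}(i)$ of the $\theta_{k,\ell}(i)$ are nonzero. Therefore $\sum_kp_k\sum_\ell(\theta_{k,\ell}(i)-t_h)^+\ge(S-t_h\mathrm{vol}(i))^+$. Sum over $i$.
\end{proof}

\begin{remark}
The lower bounds concern memoryless statistics, a matrix $A$ that does not vary with $\mu$, and single-threshold tests, which is the architecture of \cite{MBMS}. We make no claim about other architectures, or about the boundary case $t_{\min}=\rho(\cG)$.
\end{remark}

\section{Illustrative Example}
Consider noncoherent binary signaling over Rayleigh fading. Each observation is a pair $(d',d'')$ of independent exponential energies, with means $(1+\mathsf{snr},1)$ under ${\cal H}_0$ and $(1,1+\mathsf{snr})$ under ${\cal H}_1$. Then
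\[
\lambda=\frac{\mathsf{snr}}{1+\mathsf{snr}}\,(d''-d'),\qquad t_0=t_1=1+\frac1{\mathsf{snr}}.
\]
The problem is symmetric. For $s=1$ we have $\sP_0=\sP_1$, and this is asymptotically the least value of $\max(\alpha_{k,\mu},\beta_{k,\mu})$ for the fully connected network. By Theorem~\ref{th:poly}, the least value for agent $k$ in a general network is $\mu^{-\kappa_{k,0}+o(1)}\sP_0$.

A ring of ten agents has $\rho(\cG)=10/3$. A bounded loss at all agents is therefore achievable if $\mathsf{snr}<3/7$, and impossible if $\mathsf{snr}>3/7$. Take $\mathsf{snr}=1$, so that $t_h=2$, and weights $1/3$. The relative weights are $10\cdot3^{-i}$ times trinomial coefficients, and they exceed $2$ only for $i\le5$. Formula \eqref{eq:main} gives
\[
\kappa_{k,0}=4+\frac{16}9+\frac{28}{27}+\frac{28}{81}+\frac8{81}=\frac{196}{27}\approx7.26 .
\]
By \eqref{eq:vol}, no choice of weights brings $\max_k\kappa_{k,0}$ below $4$. On a ring of $S$ agents, the right-hand side of \eqref{eq:vol} is $S^2/[4t_h(t_h-1)]+O(S)$. A star has fewer links than a ring, but its domination number is one, so suitable weights keep the loss bounded at every signal-to-noise ratio.

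\appendices
\section{Proof of Lemma \ref{lem:f}}\label{app:f}
For $f\in L^1(\Pi)$, let $\mathcal J(f)=\int_0^1[s\psi_0(\tau)+\psi_1(\tau)]\,d\tau/\tau$, with $\psi_h$ as in \eqref{eq:psi}. This functional is convex, is invariant under adding constants to $f$, and vanishes at zero. Normalize $f$ to have $\Pi$-median zero, and split $\Pi=Q_0+Q_1$ into probability measures carried by $\{f\ge0\}$ and $\{f\le0\}$, respectively. Apply the Gibbs inequality
\[
\psi_h(\tau)\ge\tau Q(f_h)-D(Q\|P_h)
\]
with $Q=P_h$, $Q=P_{1-h}$ and $Q=Q_h$ on the three successive thirds of $[0,1]$. The linear terms from the first two thirds cancel, and $D(Q\|P_h)\le\Pi(\ln(1+e^{\lambda_h}))<\infty$ whenever $Q\le\Pi$. Hence $\mathcal J(f)\ge\frac s3\Pi(|f|)-C$.

A normalized minimizing sequence is thus bounded in $L^1(\Pi)$. By Koml\'os' theorem \cite{Komlos}, the Ces\`aro means of a subsequence converge almost everywhere to some $f\in L^1(\Pi)$. Along these means $\psi_h(\tau)/\tau\ge-C$, so convexity and two applications of Fatou's lemma show that $f$ is a minimizer. In particular $\psi_h(\tau)<\infty$ for $0\le\tau<1$.

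For bounded $u$, dominated convergence shows that the derivative of $\mathcal J(f+\epsilon u)$ at $\epsilon=0$ is $s\int_0^1[P_{0,\tau}(u)-P_{1,\tau}(u)]\,d\tau$. It must vanish, which is \eqref{eq:match}. In terms of densities, $\lambda=T(f)$ almost everywhere, where
\[
T(y)\dfz\ln\int_0^1e^{\tau y-\psi_0(\tau)}d\tau-\ln\int_0^1e^{-s\tau y-\psi_1(\tau)}d\tau
\]
is continuous and increasing. So $f$ is nonconstant. Each $e^{-\psi_h}$ is positive, continuous and bounded on $[0,1)$. Hence $T(y)=y+o(y)$ as $y\to+\infty$, and $T(y)=sy+o(|y|)$ as $y\to-\infty$. Assumption~\ref{as:1} now makes $\psi_h$ finite on a neighborhood of $[0,1]$. It follows that, as $y\to+\infty$, the two integrals are asymptotic to $e^{y-\psi_0(1)}/y$ and $1/(sy)$, so $T(y)=y+O(1)$. Likewise $T(y)=sy+O(1)$ as $y\to-\infty$. This proves $ii)$.

Shift $f$ so that $\bar P(f)=0$. Then $\psi_h(1)=\int_0^1\psi_h'=\bar P(f_h)=0$, which completes $i)$. Strict convexity gives $\psi_h<0$ on $(0,1)$, so $\cE_h>0$. It also gives $v_h>0$ and $P_0(f)<0<P_1(f)$. For $s=1$ and $f=\lambda$, property $i)$ follows directly from $P_{1,\tau}=P_{0,1-\tau}$.

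For $iii)$, take any families of probability measures $Q_{h,\tau}\le C\Pi$ whose integrals over $\tau\in[0,1]$ agree for $h=0,1$. Put $C_h=S\int_0^1D(Q_{h,\tau}\|P_h)\,d\tau/\tau$. Since $sf_0+f_1=0$,
\begin{equation}
sC_0+C_1=s\cE_0+\cE_1+S\int_0^1\big[sD(Q_{0,\tau}\|P_{0,\tau})+D(Q_{1,\tau}\|P_{1,\tau})\big]\frac{d\tau}\tau .
\label{eq:pyth}
\end{equation}
The tilted families belonging to another parameter $s'$ have $C_h=\cE_h(s')$. Thus $s\cE_0(s)+\cE_1(s)=\min_{s'}[s\cE_0(s')+\cE_1(s')]$. This function of $s$ is concave and continuous, $\cE_0$ is nonincreasing, and $\cE_1$ is nondecreasing. As $s'\to s$, the integral in \eqref{eq:pyth} therefore vanishes. Along subsequences the families converge in total variation for almost every $\tau$, and lower semicontinuity of $D$ with Fatou's lemma gives $\liminf\cE_h(s')\ge\cE_h(s)$ for both $h$. Since the weighted sum converges, both $\cE_h$ are continuous.

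Finally, let $Q_{0,\tau}$ switch from $P_0$ to $P_1$ at $\tau=1-\epsilon$, and let $Q_{1,\tau}$ switch from $P_1$ to $P_0$ at $\tau=\epsilon$. Then $C_0=-SD(P_1\|P_0)\ln(1-\epsilon)$ and $C_1=-SD(P_0\|P_1)\ln\epsilon$. Taking $\epsilon$ near $0$ and near $1$ in \eqref{eq:pyth} shows that $\cE_0\to0$ as $s\to\infty$ and $\cE_1\to0$ as $s\to0$.\hfill$\square$

\section{Preliminary Estimates}\label{app:prel}
Fix the agent $k$. Write $j=(i,\ell)$, and abbreviate $w_j=w_{i,\ell}$, $\theta_j=\theta_{k,\ell}(i)$, $\bd_j=\bd_\ell(i)$ and $\theta_{\max}=\max_j\theta_j$. By Lemma~\ref{lem:f}$\,ii)$,
\begin{equation}
|f_h|\le C(1+|\lambda|),\quad|f_h^+-\lambda_h^+|\le C,\quad
e^{wf_h}P_h\le Ce^{(w-1)^+f_h^+}\,\Pi
\label{eq:dom}
\end{equation}
for all $w\ge0$. Under Assumption~\ref{as:2}, $f_h$ has tail index $t_h$ under $P_h$.

Choose an integer $I\ge1$ of order $\ln(1/\mu)$ such that $|\theta_j-1|\le\mu^2$ for $i>I$. Call $j$ \emph{early} if $i\le I$, and \emph{bulk} if $I<i\le n$. Bulk indices have $w_j\le1$. Early indices have $w_j\le\theta_j$ and $w_j=\theta_j+O(\mu I)$.

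Fix $\bar t>1$ such that both $\psi_h$ are finite on a neighborhood of $[0,\bar t\,]$, and call $j$ \emph{heavy} if $\theta_j>\bar t$. The heavy indices form a fixed finite set and are early for small $\mu$. Over the other indices, $\sum_j\psi_h(\theta_j)$ converges absolutely, because $\psi_h(1)=0$.

The points $(1-\mu)^{i-1}$ have spacings $\mu(1-\mu)^{i-1}$, and $(1-\mu)^n\le\mu^2$. A Riemann sum therefore gives, for each $\ell$ and each $F\in C^1[0,1]$,
\begin{equation}
\Big|\sum_{I<i\le n}w_{i,\ell}F(w_{i,\ell})-\frac1\mu\int_0^1F\Big|\le CI\,(\|F\|_\infty+\|F'\|_\infty).
\label{eq:riem}
\end{equation}
In particular, sums over the bulk satisfy
\begin{equation}
\sum w_j\psi_h'(w_j)=O(I),\qquad\sum w_j^2\psi_h''(w_j)=v_h/\mu+O(I).
\label{eq:mom}
\end{equation}
Next apply the trapezoidal rule to $y\mapsto\psi_h(e^{-y})$ on $[0,\infty)$, with step $-\ln(1-\mu)$, whose reciprocal is $1/\mu-1/2+O(\mu)$. The terms with $i\le I$ contribute $O(\mu I^2)$, since $\psi_h(1)=0$. Dropping the terms with $i>n$ and replacing $(1-\mu)^{i-1}$ by $w_j$ each cost $O(\mu)$. Hence
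\begin{equation}
\sum_{j\text{ bulk}}\psi_h(w_j)=-\cE_h\Big(\frac1\mu-\frac12\Big)+o(1).
\label{eq:trap}
\end{equation}

\begin{lemma}[Local limit estimate]\label{lem:llt}
Let $\bU=\bV+\sum_{j\text{ bulk}}\bZ_j$, with all summands independent, and let $\varphi_j$ be the characteristic function of $\bZ_j$. Suppose that
\begin{itemize}
\item[a)] $\mu\sum\VAR[\bZ_j]\to v_h$ and $\sum\E|\bZ_j-\E\bZ_j|^3=\tO(1/\mu)$;
\item[b)] for all fixed $\tau,b>0$, uniformly in $|\xi|\le b$,
\[
\sum_{j\text{ bulk},\ w_j\ge\tau}\Big|\,|\varphi_j(\xi)|-\big|P_{h,w_j}(e^{\mathrm i\xi w_jf_h})\big|\,\Big|=O(\mu^{-0.8}).
\]
\end{itemize}
Then $\E[e^{-\bU};\bU\ge0]=O(\sqrt\mu)$, uniformly in the law of $\bV$. If also $\sqrt\mu\,(\bV+\sum\E\bZ_j)\to0$ in probability, then both $\E[e^{-\bU};\bU\ge0]$ and $\E[e^{-\bU};\bU>0]$ are asymptotic to $\sqrt{\mu/(2\pi v_h)}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the characteristic function of $\bU$. The standard bound
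\[
|\varphi_j(\xi)|^2\le1-\xi^2\VAR[\bZ_j]+\tfrac43|\xi|^3\E|\bZ_j-\E\bZ_j|^3
\]
and a) give $|\varphi(\xi)|\le e^{-c\xi^2/\mu}$ for $|\xi|\le\mu^{0.05}$. Now fix $b$. Under $P_{h,w}$, $0\le w\le1$, the variance of $f_h$ is bounded below and its third absolute moment is bounded above. So for a small fixed $\tau$ we have $|P_{h,w}(e^{\mathrm i\xi wf_h})|\le1-c\xi^2$ whenever $w\in[\tau,2\tau]$ and $|\xi|\le b$. At least $c/\mu$ bulk weights lie in $[\tau,2\tau]$. By b),
\[
|\varphi(\xi)|\le e^{-\sum(1-|\varphi_j(\xi)|)}\le e^{-c\mu^{-0.9}},\qquad\mu^{0.05}\le|\xi|\le b .
\]

The function $\omega(y)=\sin^2y/y^2+\cos^2y/(y-\pi/2)^2$ satisfies $\omega(y)\ge(|y|+2)^{-2}$. It equals $\int\hat\omega(\xi)e^{\mathrm i\xi y}d\xi$ for a continuous $\hat\omega$ supported in $[-2,2]$. The Fourier transform of the measure $\mu^{-1/2}\omega(y)\P[\bU\in dy]$ at $\xi_0$ is
\[
\int\hat\omega(\sqrt\mu\,\xi-\xi_0)\,\varphi(\sqrt\mu\,\xi)\,d\xi .
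\]
The two bounds on $\varphi$, used with $\xi_0=0$, show that these measures have bounded mass. Under the additional hypothesis, Lyapunov's theorem gives $\varphi(\sqrt\mu\,\xi)\to e^{-v_h\xi^2/2}$, so the transform tends to $\hat\omega(-\xi_0)\sqrt{2\pi/v_h}$. By L\'evy's continuity theorem, the measures converge weakly to $\omega(y)\,dy/\sqrt{2\pi v_h}$. Both claims follow by integrating $e^{-y}/\omega(y)$ over $y\ge0$ or $y>0$, where it is bounded and continuous.
\end{proof}

\section{The Lower Bounds}\label{app:lower}
The plan is to associate with any statistics a number $m$ such that both $\P_0[\by\ge m]$ and $\P_1[\by\le m]$ are large. Wherever the threshold is placed, one of these events is an error.

\subsection{A threshold that is bad under both hypotheses}
In this subsection $n$ is finite, with $2\mu^{-1}\ln(1/\mu)\le n\le\mu^{-C}$. Put
\[
H\dfz\ln^2(1/\mu),\qquad\Omega\dfz\{|\lambda|\le H\}.
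\]
Then $\Pi(\Omega^c)$ is negligible, even after multiplication by the number $nS$ of samples. Let $L_0,L_1$ be levels of exact order $\ln(1/\mu)$, to be chosen later. For each $h$, let $B_j=\Omega$ for bulk $j$ and $B_j=\Omega\cap\{f_h\le L_h\}$ for early $j$. Define
\[
\chi_j\dfz\ln P_h(e^{w_jf_h}1_{B_j}),\qquad
R_j\dfz e^{w_jf_h-\chi_j}1_{B_j}P_h,\qquad
\Xi_h\dfz\sum_{j\text{ early}}\chi_j .
\]
For early $j$ we have $-C\le\chi_j\le CL_h$, so $\Xi_h=\tO(1)$. For bulk $j$, the difference $\chi_j-\psi_h(w_j)$ is uniformly negligible. We will choose the levels so that, for some fixed $\epsilon\in(0,1)$,
\begin{equation}
R_j\le\mu^{\epsilon-1}\,\Pi\qquad\text{for all early }j\text{ and }h=0,1.
\label{eq:early}
\end{equation}

Given $z=\tO(1)$, define signed measures on $\Omega$ by
\[
M_\ell\dfz\Big(\sum_{i\le n}w_{i,\ell}\Big)\bar P(\cdot\,|\Omega)+\zeta\nu,\qquad
\nu\dfz P_1(\cdot\,|\Omega)-P_0(\cdot\,|\Omega),
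\]
where $\zeta$ is determined by $\sum_\ell M_\ell(f)=z$. Since $\bar P(f)=0$ and $\nu(f)\to P_1(f)-P_0(f)>0$, we have $\zeta=\tO(1)$. The measures $M_\ell$ do not depend on $h$. Set
\[
m(z)\dfz\sum_\ell M_\ell(g_\ell),\qquad z_0\dfz z,\qquad z_1\dfz-sz .
\]

\begin{lemma}\label{lem:key}
Assume \eqref{eq:early}. Suppose each $g_\ell$ has a largest and a smallest value, each taken with probability at least $e^{-2H}$ under both hypotheses. Then, uniformly over such statistics,
\[
\P_0[\by\ge m(z)]\ge(1-o(1))\sP_0e^{\Xi_0-z_0},\qquad
\P_1[\by\le m(z)]\ge(1-o(1))\sP_1e^{\Xi_1-z_1}.
\]
\end{lemma}
\begin{proof}
It suffices to argue along an arbitrary sequence of step-sizes and statistics. Write $m=m(z)$. Changing the sign of all $g_\ell$ changes the signs of $\by$ and $m$. By \eqref{eq:trap}, it is therefore enough to show, for either $h$, that
\begin{equation}
\P_h[\by\ge m]\ge(1-o(1))\sqrt{\frac\mu{2\pi v_h}}\,e^{K_*},\qquad K_*\dfz\sum_j\chi_j-z_h=-\frac{\cE_h}\mu+\tO(1).
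\label{eq:goal}
\end{equation}
For $t\ge0$, let $K(t)=\ln\E_h[e^{t(\by-m)}]$. Let $G_j=u_jP_h$ be the probability measure with density $u_j$ proportional to $e^{tw_jg_\ell}$. The hypothesis on the largest value gives $u_j\le e^{2H}$. Put
\[
\cD(t)\dfz\sum_jD(R_j\|G_j),\qquad e_\ell\dfz tg_\ell-f_h,\qquad
\Delta_\ell\dfz\sum_iw_{i,\ell}R_{i,\ell}-M_\ell .
\]
Expanding the divergences and using $\sum_\ell M_\ell(f_h)=z_h$ yields the identity
\begin{equation}
K(t)=K_*+\cD(t)+\sum_\ell\Delta_\ell(e_\ell).
\label{eq:ident}
\end{equation}

\emph{Step 1: The measures $\Delta_\ell$ are small.} Each $\Delta_\ell$ is carried by $\Omega$ and has total mass zero. Apply \eqref{eq:riem} at each point of $\Omega$ to $F(\tau)=dP_{h,\tau}/d\Pi$. By \eqref{eq:dom}, $|F|\le C$ and $|F'|\le CH$ there. By \eqref{eq:match}, the bulk part of $\sum_iw_{i,\ell}R_{i,\ell}$ thus differs from $\bar P/\mu$ on $\Omega$ by at most $\tO(1)\Pi$. The same holds for $M_\ell$, because $\sum_iw_{i,\ell}=1/\mu+O(I)$. The early part consists of $I$ probability measures with bounded weights, each satisfying \eqref{eq:early}. Hence
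\begin{equation}
|\Delta_\ell|\le\tO(\mu^{\epsilon-1})\,\Pi,\qquad|\Delta_\ell|(\Omega)=\tO(1).
\label{eq:Delta}
\end{equation}

\emph{Step 2: The divergence controls $e_\ell$.} Let $\Upsilon(y)=\min(y^2,|y|)$. We use the elementary bounds
\[
e^y-1-y\ge\tfrac13\Upsilon(y),\qquad\Upsilon(y+y')\le4\Upsilon(y)+4\Upsilon(y'),
\]
and $\Upsilon(wy)\ge w^2\Upsilon(y)$ for $0\le w\le1$. For bulk $j$, the function $\phi_j=\ln(dG_j/dR_j)$ on $\Omega$ has the form $w_j(e_\ell-b_j)$ for a constant $b_j$. Also $R_j(e^{\phi_j})=G_j(\Omega)\le1$. So
\[
D(R_j\|G_j)=-R_j(\phi_j)\ge R_j(e^{\phi_j}-1-\phi_j)\ge\tfrac13w_j^2R_j\big(\Upsilon(e_\ell-b_j)\big).
\]
Let $Q$ be $P_h$ conditioned on $\{|\lambda|\le C\}$, for a fixed large $C$. Then $R_j\ge cQ$ for all bulk $j$. If $\bar e_\ell$ is a $Q$-median of $e_\ell$, then $|e_\ell-b_j|\ge|\bar e_\ell-b_j|$ with $Q$-probability at least $1/2$. Thus $\Upsilon(\bar e_\ell-b_j)\le CR_j(\Upsilon(e_\ell-b_j))$, and consequently
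\[
w_j^2R_j\big(\Upsilon(e_\ell-\bar e_\ell)\big)\le C\,D(R_j\|G_j).
\]
For each $\ell$, at least $c/\mu$ bulk weights lie in $[1/H,2/H]$, and for these $R_j\ge cP_h$ on $\Omega$. At least $c/(\mu H)$ lie in $[1-2/H,1-1/H]$, and for these $R_j\ge ce^{\lambda_h}P_h$ on $\Omega\cap\{\lambda_h\ge0\}$. So the bulk sum $\sum_iw_{i,\ell}^2R_{i,\ell}$ dominates $c\Pi/(\mu H^2)$ on $\Omega$, and
\begin{equation}
\int_\Omega\Upsilon(e_\ell-\bar e_\ell)\,d\Pi\le C\mu H^2\,\cD(t).
\label{eq:coerc}
\end{equation}
Now use $|y|\le\delta+\Upsilon(y)/\delta$ with $\delta=\mu^{\epsilon/2}$. Since $\Delta_\ell$ annihilates constants, \eqref{eq:Delta} and \eqref{eq:coerc} give $|\Delta_\ell(e_\ell)|\le\tO(\mu^{\epsilon/2})(1+\cD(t))$. Substituting in \eqref{eq:ident},
\begin{equation}
\boxed{K(t)\ge K_*+\tfrac12\cD(t)-o(1)\qquad\text{uniformly in }t\ge0.}
\label{eq:stab}
\end{equation}

\emph{Step 3: Reduction to the case of small divergence.} By \eqref{eq:stab}, $K$ is bounded below on $[0,\infty)$, so $m$ is at most the largest value of $\by$. If it equals that value, then $\P_h[\by\ge m]=\lim_{t\to\infty}e^{K(t)}\ge e^{K_*-o(1)}$, and \eqref{eq:goal} holds. Otherwise $tK'(t)\to\infty$, and there is $t'>0$ with $t'K'(t')=\mu^{-0.6}$.

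Let $\tilde\E$ denote expectation when the $\bd_j$ are independent with laws $G_j$. With $\bU=t(\by-m)=K(t)+\sum_j\ln u_j(\bd_j)$, we have
\begin{equation}
\P_h[\by\ge m]=e^{K(t)}\,\tilde\E[e^{-\bU};\bU\ge0],\qquad\tilde\E\bU=tK'(t).
\label{eq:tilt}
\end{equation}
For $0<u\le e^{2H}$ and $q=2,3$, one has $u|\ln u|^q\le CH^{q-1}(u\ln u-u+1)$. Therefore, for $0\le t\le t'$,
\begin{equation}
\sum_j\tilde\E|\ln u_j(\bd_j)|^q\le CH^{q-1}\sum_jD(G_j\|P_h)=CH^{q-1}[tK'(t)-K(t)]=\tO(1/\mu).
\label{eq:moments}
\end{equation}
At $t=t'$, Chebyshev's inequality places $\bU$ in $[0,2\mu^{-0.6}]$ with probability at least $1/2$. Thus $\P_h[\by\ge m]\ge\frac12\exp\{K(t')-2\mu^{-0.6}\}$, which proves \eqref{eq:goal} unless $K(t')\le K_*+2\mu^{-0.6}$.

In that remaining case, $K(t')<0=K(0)$ and $K'(t')>0$. So $K$ has a minimizer $t^\star\in(0,t')$, with $K'(t^\star)=0$. By \eqref{eq:stab}, $\cD(t^\star)\le5\mu^{-0.6}$.

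\emph{Step 4: The prefactor.} Take $t=t^\star$. We apply Lemma~\ref{lem:llt} under $\tilde\E$, with $\bZ_j=\ln u_j(\bd_j)$ for bulk $j$ and with $\bV$ the rest of $\bU$. Since $\tilde\E\bU=0$, we have $\bV+\sum\tilde\E\bZ_j=\bV-\tilde\E\bV$. Its variance is at most $CIH^2$, by the first inequality in \eqref{eq:moments} applied to the early indices and $D(G_j\|P_h)\le2H$. The third-moment condition follows from \eqref{eq:moments}.

For bulk $j$, let $\bar u_j=dR_j/dP_h\le e^{2H}$ and $\delta_j=\|\sqrt{u_j}-\sqrt{\bar u_j}\|$, where the norm is that of $L^2(P_h)$. Squared Hellinger distance is at most divergence, so $\sum\delta_j^2\le5\mu^{-0.6}$. For a probability density $u\le e^{2H}$, the standard deviation of $\ln u$ under $uP_h$ is
\[
\sigma(u)=\min_{0\le b\le2H}\|\sqrt u\,(\ln u-b)\| .
\]
The function $y\mapsto y(2\ln y-b)$ is $CH$-Lipschitz on $[e^{-H},e^H]$ and is at most $CHe^{-H}$ in modulus on $[0,e^{-H}]$. Hence $|\sigma(u_j)-\sigma(\bar u_j)|\le CH(\delta_j+e^{-H})$. Moreover, $\sigma(\bar u_j)^2$ differs negligibly from $w_j^2\psi_h''(w_j)$. By \eqref{eq:mom} and the triangle inequality in $\ell^2$,
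\[
\Big(\sum\VAR[\bZ_j]\Big)^{1/2}=\sqrt{v_h/\mu}+\tO(\mu^{-0.3}),
\]
which completes a).

For b), note that $\varphi_j(\xi)=P_h(u_j^{1+\mathrm i\xi})$ and that $y\mapsto y^{1+\mathrm i\xi}$ is $(1+|\xi|)$-Lipschitz on $[0,\infty)$. So $\varphi_j(\xi)$ is within $2(1+|\xi|)\delta_j$ of $P_h(\bar u_j^{1+\mathrm i\xi})$, whose modulus differs negligibly from $|P_{h,w_j}(e^{\mathrm i\xi w_jf_h})|$. There are $O(1/\mu)$ indices with $w_j\ge\tau$, and Cauchy--Schwarz gives b).

Lemma~\ref{lem:llt}, together with \eqref{eq:tilt} and \eqref{eq:stab}, now proves \eqref{eq:goal}.
\end{proof}

\subsection{Arbitrary designs}
Assume \eqref{eq:early}. We claim that, for $z=\tO(1)$ and uniformly over admitted designs,
\begin{equation}
\alpha_{k,\mu}\ge(1-o(1))\sP_0e^{\Xi_0-z}\quad\text{or}\quad
\beta_{k,\mu}\ge(1-o(1))\sP_1e^{\Xi_1+sz}.
\label{eq:dich}
\end{equation}

\emph{Setting (F).} Let $\eta=\mu/(nS)$. Choose quantiles $\underline g_\ell\le\overline g_\ell$ with
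\[
\Pi(g_\ell<\underline g_\ell)\le\eta\le\Pi(g_\ell\le\underline g_\ell),\qquad
\Pi(g_\ell>\overline g_\ell)\le\eta\le\Pi(g_\ell\ge\overline g_\ell).
\]
Let $\tilde g_\ell$ be $g_\ell$ clipped to $[\underline g_\ell,\overline g_\ell]$, and let $\tilde\by$ be the corresponding sum \eqref{eq:y}. A set of $\Pi$-measure at least $\eta$ meets $\Omega$ in $\Pi$-measure at least $\eta/2$. Its $P_h$-probability is then at least $\eta/[2(1+e^H)]\ge e^{-2H}$. So Lemma~\ref{lem:key} applies to the $\tilde g_\ell$, and we compute $m(z)$ from them.

The event that no sample is clipped from below has probability at least $1-\mu$, and on it $\by\ge\tilde\by$. This event and $\{\tilde\by>\gamma\}$ are both increasing in the independent variables $g_\ell(\bd_j)$. By Harris' inequality \cite{Harris} they are positively correlated. Arguing symmetrically under ${\cal H}_1$, we get, for every $\gamma$,
\begin{equation}
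\P_0[\by>\gamma]\ge(1-\mu)\P_0[\tilde\by>\gamma],\qquad
\P_1[\by\le\gamma]\ge(1-\mu)\P_1[\tilde\by\le\gamma].
\label{eq:harris}
\end{equation}
Lemma~\ref{lem:key} gives the first alternative in \eqref{eq:dich} if $m(z)>\gamma$, and the second otherwise.

\emph{Setting (S).} Rescale the design so that $J=1$, and truncate the series \eqref{eq:y} at $n=\lceil\mu^{-r-1}\rceil$. The remainder is independent of the truncated sum and has negligible mean absolute value. So it lies in $[-\mu,\mu]$ with probability $1-o(1)$.

Clip as before. By Chebyshev's inequality the quantiles are at most $(\mu^{-r}/\eta)^{1/2}$ in modulus. Cauchy--Schwarz then gives $\Pi(|g_\ell-\tilde g_\ell|)\le C(\eta\mu^{-r})^{1/2}=o(1)$. Hence $\sum_\ell\nu(\tilde g_\ell)\to1$, and
\[
m(z+\sqrt\mu)-m(z)=\frac{\sqrt\mu}{S\nu(f)}\sum_\ell\nu(\tilde g_\ell)>2\mu .
\]
Thus either $m(z+\sqrt\mu)>\gamma+\mu$ or $m(z)\le\gamma-\mu$. Apply \eqref{eq:harris} to the truncated sum at the threshold $\gamma+\mu$ or $\gamma-\mu$, respectively. Lemma~\ref{lem:key} again gives \eqref{eq:dich}.

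\vspace{5pt}
Now fix $\delta>0$ and define $z$ by $\sP_0e^{\Xi_0-z}=(1+\delta)\bar\alpha_\mu$, so that $z=\tO(1)$. For small $\mu$, a design with $\alpha_{k,\mu}\le\bar\alpha_\mu$ cannot satisfy the first alternative in \eqref{eq:dich}. Since $\delta$ is arbitrary, the second gives
\begin{equation}
\boxed{\cL_{k,\mu}\ge(1-o(1))\,e^{s\Xi_0+\Xi_1}.}
\label{eq:Llow}
\end{equation}

\subsection{Choice of the levels}
For early indices that are not heavy, the exponential moment of order slightly above $\bar t$ gives $\chi_j=\psi_h(\theta_j)+O(\mu^c)$ uniformly. Their contribution to $\Xi_h$ therefore converges to the finite sum of $\psi_h(\theta_j)$ over all non-heavy indices. For every early $j$, \eqref{eq:dom} gives
\begin{equation}
R_j\le C\exp\{(\theta_j-1)^+L_h-\chi_j\}\,\Pi .
\label{eq:Rj}
\end{equation}

\emph{Theorem~\ref{th:const}.} Take $L_h=\ln(1/\mu)/(2\theta_{\max})$. Then \eqref{eq:Rj} and $\chi_j\ge-C$ give \eqref{eq:early} for any $\epsilon\le1/4$. For heavy $j$, Fatou's lemma gives $\liminf\chi_j\ge\psi_h(\theta_j)$. So $\liminf\Xi_h\ge\ln\Lambda_{k,h}$, and \eqref{eq:Llow} is the required bound, whether the limit is finite or not.

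\emph{Theorem~\ref{th:poly}.} Fix $\epsilon\in(0,1/4]$. If $t_h=\infty$, keep the previous level, for which $\Xi_h\ge-C$. Otherwise take
\[
L_h=L\dfz(1-2\epsilon)\frac{\ln(1/\mu)}{t_h-1}.
\]
For each $\delta\in(0,1)$, Assumption~\ref{as:2} shows that $\Omega\cap\{(1-\delta)L<f_h\le L\}$ has $P_h$-probability $e^{-t_h(1-\delta)L+o(L)}$. Together with $\chi_j\ge-C$, this gives
\[
\chi_j\ge(\theta_j-t_h)^+L-o(L)
\]
for heavy $j$. The same bound holds uniformly for the other early indices, since $\bar t<t_h$. Because $(\theta_j-1)^+-(\theta_j-t_h)^+\le t_h-1$, inequality \eqref{eq:Rj} yields $R_j\le e^{(t_h-1)L+o(L)}\Pi$, which implies \eqref{eq:early}. Summing over the heavy indices,
\[
\Xi_h\ge(1-2\epsilon)\kappa_{k,h}\ln(1/\mu)-o(\ln(1/\mu)).
\]
Insert this in \eqref{eq:Llow} and let $\epsilon\downarrow0$.\hfill$\square$

\section{The Upper Bounds}\label{app:upper}
Let all agents use a common statistic $\tilde f$, equal to $f$ or to a clipped version of it, with threshold $\gamma=z$. These designs are admitted in both settings for small $\mu$. Define $\tilde f_h$ and $\tilde\psi_h$ from $\tilde f$ as in \eqref{eq:psi}, and let $z_0=z$, $z_1=-sz$. Put $\bU=\sum_jw_j\tilde f_h(\bd_j)-z_h$. The error event is $\{\bU>0\}$ for $h=0$ and $\{\bU\ge0\}$ for $h=1$. Tilting each $\bd_j$ by $e^{w_j\tilde f_h}$, the error probability under ${\cal H}_h$ becomes
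\begin{equation}
\exp\Big\{\sum_j\tilde\psi_h(w_j)-z_h\Big\}\,\tilde\E[e^{-\bU};\text{error}].
\label{eq:up}
\end{equation}
For $n=\infty$ this identity remains valid, because $\sum_jw_j<\infty$ and the finite product densities converge in $L^1$. We use Lemma~\ref{lem:llt} with $\bZ_j=w_j\tilde f_h(\bd_j)$ for bulk $j$, and with $\bV$ the rest of $\bU$.

\emph{Theorem~\ref{th:const}.} Suppose both $\Lambda_{k,h}$ are finite. Take $\tilde f=f$ and $z=O(\ln(1/\mu))$. Condition a) follows from \eqref{eq:mom} and the bounded third moments under $P_{h,w}$, $w\le1$. Condition b) is trivial. By \eqref{eq:mom}, $\sum\tilde\E\bZ_j=O(I)$. The non-heavy early terms have total absolute mean $O(I)$. For heavy $j$, dominated convergence gives $\psi_h(w_j)\to\psi_h(\theta_j)$ and $P_{h,w_j}\to P_{h,\theta_j}$ in total variation, so the heavy terms are tight. Thus Lemma~\ref{lem:llt}, \eqref{eq:trap} and \eqref{eq:up} give
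\begin{equation}
\alpha_{k,\mu}\sim\sP_0\Lambda_{k,0}\,e^{-z},\qquad\beta_{k,\mu}\sim\sP_1\Lambda_{k,1}\,e^{sz}.
\label{eq:ach}
\end{equation}
Choose $z$ with $\sP_0\Lambda_{k,0}e^{-z}=(1-\delta)\bar\alpha_\mu$, and let $\delta\downarrow0$ slowly.

\emph{Theorem~\ref{th:poly}.} Let $\tilde f$ be the clipped statistic in the statement, and let $B=\{\tilde f\ne f\}$. When $t_h<\infty$, we have $\Pi(f_h>y)\le Ce^{-(t-1)y}$ for $y\ge0$ and each fixed $t\in(1,t_h)$. Hence
\[
\Pi\big((1+|f|^3)1_B\big)=O(\mu^{1+\epsilon/2}).
\]
By \eqref{eq:dom}, the measures $e^{wf_h}P_h$ and $e^{w\tilde f_h}P_h$ are at most $C\Pi$ for $0\le w\le1$, and they agree outside $B$. So clipping changes $\psi_h'$, the first three tilted moments, and the tilted characteristic functions by $O(\mu^{1+\epsilon/2})$, uniformly in $w\in[0,1]$. Conditions a) and b) persist. Since $\tilde\psi_h(0)=\psi_h(0)=0$, we also get
\[
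\sum_{j\text{ bulk}}|\tilde\psi_h(w_j)-\psi_h(w_j)|=O(\mu^{1+\epsilon/2})\sum_jw_j=o(1).
\]

For early $j$, use $P_h(e^{w_j\tilde f_h})\le P_h(e^{w_j\min(f_h,L_h)})+P_h(B)$. For non-heavy $j$ this gives $\tilde\psi_h(w_j)\le\psi_h(w_j)+C\mu$, so these indices contribute at most a constant. The heavy indices do likewise if $t_h=\infty$. If $t_h<\infty$, then for every $t\in(0,t_h)$,
\[
e^{w_j\min(f_h,L_h)}\le1+e^{(\theta_j-t)^+L_h}\,e^{tf_h},
\]
so $\tilde\psi_h(w_j)\le(\theta_j-t_h)^+L_h+o(L_h)$ for heavy $j$. The first part of Lemma~\ref{lem:llt}, with \eqref{eq:trap} and \eqref{eq:up}, now bounds the error probability under ${\cal H}_h$ by
\[
\sP_h\,e^{-z_h}\,\mu^{-(1+\epsilon)\kappa_{k,h}-o(1)},
\]
uniformly in $z$. Choose $z$ so that the bound for $h=0$ equals $\bar\alpha_\mu$. The bound for $h=1$ then gives $\cL_{k,\mu}\le\mu^{-(1+\epsilon)\kappa_k-o(1)}$, and $\epsilon$ is arbitrary.\hfill$\square$

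\begin{thebibliography}{99}
\bibitem{MBMS} V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016. arXiv:1601.07011.
\bibitem{MBMS-LD} V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1401.5742.
\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{ASL} V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Adaptive social learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Hu} P.~Hu, V.~Bordignon, S.~Vlaski, and A.~H. Sayed, ``Optimal aggregation strategies for social learning over graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
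\bibitem{HW} B.~Huang and I-H. Wang, ``On the price of decentralization in decentralized detection,'' arXiv:2409.00728, 2024.
\bibitem{SCMS} F.~Scala, M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.
\bibitem{CSMS} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{BGR} B.~Bercu, F.~Gamboa, and A.~Rouault, ``Large deviations for quadratic forms of stationary Gaussian processes,'' \emph{Stochastic Process. Appl.}, vol.~71, 1997.
\bibitem{MNP} M.~Ma\"{\i}da, J.~Najim, and S.~P\'ech\'e, ``Large deviations for weighted empirical mean with outliers,'' \emph{Stochastic Process. Appl.}, vol.~117, 2007.
\bibitem{Huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels.~I,'' \emph{Inform. Control}, vol.~10, 1967.
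\bibitem{Breiman} L.~Breiman, \emph{Probability}. Addison-Wesley, 1968.
\bibitem{CL} I.~Csisz\'ar and G.~Longo, ``On the error exponent for source coding and for testing simple statistical hypotheses,'' \emph{Studia Sci. Math. Hungar.}, vol.~6, 1971.
\bibitem{MM} A.~Meir and J.~W. Moon, ``Relations between packing and covering numbers of a tree,'' \emph{Pacific J. Math.}, vol.~61, 1975.
\bibitem{Komlos} J.~Koml\'os, ``A generalization of a problem of Steinhaus,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~18, 1967.
\bibitem{Harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\end{thebibliography}
\end{document}
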